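# A Sharp Threshold for Locating the Source of Diffusion with an Imperfect Map of a Random Network

Claude

*Autonomous unpublished manuscript*

How many observers does it take to find the source of a diffusion when our map of the network is partly wrong? We determine the exponent when the map is a sparse Erdős–Rényi graph, a positive fraction of its links are spurious, and the diffusion also uses unrecorded long-range contacts at a positive rate. For every mean degree, and every delay density with bounded variation and finite mean, we find an explicit threshold $N^{1-\rho}$. With polynomially fewer observers, placed at random or by degree, no list of $o(N)$ nodes contains the source with nonvanishing probability. With polynomially more, placed at random, a linear-time estimator ranks the source among the top $N^{o(1)}$ nodes, with at least the limiting probability that it lies in the giant component of genuine links.

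A disease rarely keeps to the routes we have charted. Cholera follows rivers, but it also travels with people, and each traveller can start a secondary outbreak that resembles the original one. Whoever searches for the source must pick out the first of many outbreaks, using a map that omits the links between them.

Pinto, Thiran and Vetterli [1] introduced source localization from the arrival times at sparse observers. Prompted by human mobility in their cholera study, they left open its robustness to errors in the graph. Rigorous observer counts have since been obtained mainly for exact maps. For deterministic delays the count is a metric dimension, which has been studied on random graphs [2,3] and on grids with one added edge [4]. For random delays it was determined on the path [5]. Hidden and spurious links have been examined by simulation [6], and inference with a positive density of sources by the heuristic cavity method [7]. Here we prove matching upper and lower exponents with random delays and with both kinds of error in the map.

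We begin with the model. The *map* is a known graph $G$ on a set $V$ of $N$ nodes, each pair being joined independently with probability $c/N$. Edges carry independent delays. With probability $1-q\in(0,1)$ a delay is infinite, and the edge is *spurious*. The finite delays have a density $f$ on $(0,\infty)$, of total mass $q$, with bounded variation and finite first moment. An informed node transmits along all its edges. At rate $\kappa>0$ it also makes *long-range contacts*, each of which informs a uniformly random node. The source $s^*$ is uniform on $V$ and starts at an unknown time. The parameters $c,f,\kappa$ are fixed and known.

An observer records when it is informed and, as in [1], when each neighbour's message arrives. A placement is *degree-based* if nodes become observers independently, with a probability that is a nondecreasing function of their degree. This includes *random* placement, where the function is constant, and placement on all nodes above a degree cutoff. Let $K$ be the expected number of observers.

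Put $\phi(\beta)=\int e^{-\beta w}f(w)\,dw$. The growth rate $\lambda$ of the outbreak and the exponent $\rho$ are defined by

$$
c\,\phi(\lambda)+\frac{\kappa}{\lambda}=1,\qquad c\,\phi\Big(\frac{\rho\lambda}{1+\rho}\Big)^{1+\rho}=1. \tag{1}
$$

The left side of the second equation decreases in $\rho$, from $cq$ at $\rho=0$ to $c\phi(\lambda/2)^2\le c\phi(\lambda)<1$ at $\rho=1$. So for $cq>1$ there is a unique root in $(0,1)$. For $cq\le1$ we set $\rho=0$. Let $\zeta$ be the largest solution of $1-\zeta=e^{-cq\zeta}$, the fraction of nodes in the giant component of genuine links.

*Proposition 1 (Localization Above the Threshold):* Let $cq>1$ and $\varepsilon,\gamma>0$. With random placement and $K\ge N^{1-\rho+\varepsilon}$, there is an estimator that lists at most $N^\gamma$ nodes and includes $s^*$ with probability at least $\zeta-o(1)$. It uses only $G$ and the order in which the observers are informed, and with high probability it takes $O(N)$ operations.

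*Proposition 2 (Impossibility Below the Threshold):* Let $\varepsilon>0$. Consider any degree-based placement and any estimator that lists $o(N)$ nodes, even one that knows the starting time.

(i) If $K\le N^{1-\rho-\varepsilon}$, the list includes $s^*$ with probability $o(1)$.

(ii) If $K\le N^{1-\varepsilon}$, it includes $s^*$ with probability at most $\zeta+o(1)$.

In the estimator, each of the earliest observers votes for all nodes within $k$ hops of it. (The earliest observers are also favoured in [8].) The source collects votes along unusually fast paths, while most other nodes collect them by coincidence. Balancing the two gives (1), an expression reminiscent of Gallager's coding exponents [9]. The proof is in Sec. S2.

Proposition 2 is the main work, and is proved in Secs. S3–S6. When $K\gg\sqrt N$, many observers are adjacent, so the data are strongly correlated with the map even though they do not reveal the source. We therefore do not compare the data with independent noise. We show, by induction from late times to early ones, that the landing points of long-range contacts cannot be located. The exits from a ball around the source are interchangeable with such points. The argument borrows the idea of pinning, or revealing a sample of the hidden variables [10,11], and that of testing against a convex set [12].

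Table 1. Threshold exponent $1-\rho$ for $c=4$ and $f(w)=qe^{-w}$.

| Spurious links | $\kappa=0.1$ | $\kappa=1$ |
|---|---|---|
| 10% | 0.35 | 0.51 |
| 50% | 0.60 | 0.74 |

In summary, a polynomially small density of observers can suffice in this model exactly when the genuine links percolate, whatever the rate of hidden mobility. Favouring high-degree nodes does not lower the exponent. Two questions are left open. The converse uses both $\kappa>0$ and $q<1$, so it does not cover a perfect map. Nor does it cover placements optimized over the whole graph.

# Supplemental Material

The diffusion starts at time $0$, and $S_t$ is the set informed by time $t$. We write $T=\lambda^{-1}\log N$, $p=1+\rho$ and $\alpha=\rho/p$. The ball of radius $r$ in $G$ is $B(v,r)$, and $\langle\cdot\rangle$ is the average over $V$. The abbreviation w.h.p. means with probability $1-o(1)$, and w.o.p. means with probability $1-O(N^{-D})$ for every $D$.

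## S1. Standard estimates

**(E1) Trees.** Consider a Galton–Watson tree with $\mathrm{Bin}(N,c/N)$ offspring and independent delays. Let $W_j$ be the size of generation $j$, with $m=c$, or the sum over that generation of $e^{-\beta\cdot\text{delay from the root}}$, with $m=c\phi(\beta)$. Rosenthal's inequality, conditionally on generation $j$, gives
$$\|W_{j+1}\|_D\le m\|W_j\|_D+C_D\big(1+\|W_j\|_D^{1/2}\big).$$
Hence $\|W_j\|_D\le C_{D,\eta}(\max(m,1)+\eta)^j$ for all $D\ge2$ and $\eta>0$. This tree dominates every breadth-first search (BFS) tree of $G$, and each subtree of descendants in it.

**(E2) Fast paths.** The expected number of $j$-edge paths from a given node with delay at most $t$ is at most $(c\phi(\beta))^je^{\beta t}$. Here $\phi(\beta)\to0$ as $\beta\to\infty$.

**(E3) Growth.** For $\eta\in(0,1)$, w.h.p. $|S_t|\le N^\eta e^{\lambda t}$ for all $t\le T$. Moreover,
$$\lim_{t_0\to\infty}\liminf_{N\to\infty}\mathbf P\big(\kappa|S_t|\ge e^{(1-\eta)\lambda t}\text{ for all }t\in[t_0,T]\big)=1.$$

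For the first claim, let $t_v$ be the time at which $v$ is informed. Summing over transmission chains gives $\mathbf E\sum_ve^{-\beta t_v}\le\sum_j(c\phi(\beta)+\kappa/\beta)^j<\infty$ for $\beta>\lambda$, and Markov's inequality applies.

For the second, keep a bounded number of transmissions per node. Until a small positive fraction of nodes is informed, the diffusion then dominates a fixed Crump–Mode–Jagers process. Its Malthusian parameter $\tilde\lambda$ can be made arbitrarily close to $\lambda$, and its survival probability arbitrarily close to $1$. On survival, its size times $e^{-\tilde\lambda t}$ has a positive almost sure limit [13].

**Hellinger distance.** For finite measures put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For functions on $V$ put $H^2(L,L')=\langle(\sqrt L-\sqrt{L'})^2\rangle$. We write $H^2(P,Q;A)$ for the integral over $A$. We use the triangle inequality for $H$, joint convexity of $H^2$, the bound $P(A)\le2Q(A)+2H^2(P,Q;A)$, and two further facts.

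**(H1)** For two laws of a finite sequence, $H^2(P,Q)\le C\sum_i\mathbf E_PH_i^2$, where $H_i$ compares the conditional laws of the $i$th term [14]. To see this, stop when $dQ/dP$ first exceeds $4$. Telescoping the affinity bounds $H^2$ between the stopped laws by $2\sum_i\mathbf E_PH_i^2$. Under either law, the probability of stopping is at most four times this bound.

**(H2)** For point processes with predictable intensities $R,R'$ and the same law of marks, the likelihood formula gives $H^2\le\mathrm{KL}\le\mathbf E\int(R_t-R_t')^2/R_t'\,dt$.

## S2. Proof of Proposition 1

By discarding observers, assume $K=N^{1-\rho+\varepsilon}$ with $\varepsilon<\rho$. Put $\beta=\alpha\lambda$ and $\bar w=-\phi'(\beta)/\phi(\beta)$. By (1), $c\phi(\beta)=c^\alpha$, so
$$\chi:=\min_{\beta'\ge0}\big[\log c\phi(\beta')+\beta'\bar w\big]=\alpha(\log c+\lambda\bar w).$$
Set $b=\rho-\varepsilon/2$, $k=\lfloor b\log N/\chi\rfloor$ and $t_*=\bar wk$. Up to constants,
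$$c^{\alpha k}e^{\beta t_*}=N^b,\qquad c^ke^{\lambda t_*}/N=N^{b-\varepsilon/(2\rho)}. \tag{2}$$
Taking $\beta'=0$ and $\beta'=\lambda$ shows $\chi\le\min(\log c,\lambda\bar w)$. Hence $c^k$ and $e^{\lambda t_*}$ both lie between $N^b$ and $N^{1-\varepsilon/(2\rho)}$, up to constants.

Each of the $\lceil Ke^{\lambda t_*}/N\rceil$ earliest observers votes for every node within $k$ hops. We list the $\lfloor N^\gamma\rfloor$ nodes with most votes. By (E1) and (2), the searches cost $N^{1+\varepsilon/2-\varepsilon/(2\rho)+o(1)}=O(N)$.

Fix a small $\eta>0$. By (E3), the last voter is w.h.p. informed between $t_-$ and $t_+$, where $t_\pm=t_*\pm C\eta\log N$. The observers are independent of the diffusion, and $(K/N)N^b=N^{\varepsilon/2}$. By Chernoff's bound it suffices to prove the two claims below, with $b_1>0$ independent of $\eta$.

*Claim 1. With probability at least $\zeta-o(1)$, $|B(s^*,k)\cap S_{t_-}|\ge N^{b-O(\eta)}$.*

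The ball has $o(N)$ nodes w.h.p. Its exploration along genuine edges therefore dominates a fixed branching random walk with bounded offspring, whose mean and survival probability are arbitrarily close to $cq$ and $\zeta$. Biggins' theorem [15] states that, on survival, the number of generation-$j$ particles with delay at most $\bar wj$ is $e^{(\tilde\chi+o(1))j}$. Here $\tilde\chi>0$ is the analogue of $\chi$ for that walk, and can be made arbitrarily close to $\chi$. Take $j=\lfloor t_-/\bar w\rfloor$.

*Claim 2. W.h.p., all but $o(N^\gamma)$ nodes $v$ have $|B(v,k)\cap S_{t_+}|\le N^{b-b_1+O(\eta)}$.*

Define $\tau_0,j_0$ by $e^{\lambda\tau_0}=c^{j_0}=N^{\gamma/3}$. We exclude the $N^{2\gamma/3+O(\eta)}$ nodes within $j_0$ hops of $S_{\tau_0}$.

Fix $v$, and condition on its BFS tree of depth $k$ and on the delay metric $d$ of that tree. By (E1), w.o.p. the tree has at most $N^\eta c^k$ nodes, and every node $z'$ satisfies
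$$\sum_xe^{-\beta d(z',x)}\le N^\eta c^{\alpha(k-\operatorname{depth}z')},\qquad\sum_xe^{-\lambda d(z',x)}\le N^\eta,$$
where $x$ runs over the descendants of $z'$, including itself. By (E2), w.h.p. every path in $G$ with at least $j_0/2$ edges has delay at least $b_2\log N$, for some $b_2=b_2(\gamma)>0$.

Call $(z,\tau)$ an *entry* if the tree node $z$ is informed at time $\tau$ other than through a tree edge. Then $|B(v,k)\cap S_{t_+}|$ is at most the sum over entries of
$$Y(z,\tau)=\#\{x:d(z,x)\le t_+-\tau\}.$$
Split each path at its highest node $z'$. By (2),
$$Y(z,\tau)\le N^{b+O(\eta)}\sum_{z'\text{ ancestor of }z}e^{-\beta(\tau+d(z,z'))}c^{-\alpha\operatorname{depth}z'}.$$
This is at most $N^{b-b_1+O(\eta)}$ if $\tau\ge\tau_0$ or $\operatorname{depth}z\ge j_0$. For a node $v$ that was not excluded, all entries are of these kinds.

Given the tree, the other pairs are edges independently with probability at most $c/N$. Reveal such an edge only when it informs a node. As $f$ is bounded, entries at $z$ occur at rate at most $C|S_\tau|/N$. Until the upper bound in (E3) fails, the entries other than the source can thus be embedded in an independent Poisson process of intensity $CN^{\eta-1}e^{\lambda\tau}$ per node. The sum of $Y$ over this process has mean at most
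$$CN^{\eta-1}e^{\lambda t_+}\sum_{z,x}e^{-\lambda d(z,x)}\le N^{b-\varepsilon/(2\rho)+O(\eta)}.$$
Take $b_1\le\varepsilon/(2\rho)$ and apply Bernstein's inequality to the points of the two kinds above. The claimed bound fails with probability $O(N^{-2})$, and a union bound over $v$ finishes the proof. ∎

## S3. Seeds and cavities

Assume $1\le K\le N^{1-\varepsilon}$, replacing $K$ by $1$ in the bounds if it is smaller. Choose $\eta<\varepsilon/20$ so small that $c\phi((1-2\eta)\lambda)<1$. Then choose $\delta>0$ sufficiently small, and finally large constants $t_0$ and $r_0$. Constants implied by $\lesssim$ do not depend on $t_0$ or $r_0$, once $N$ is large.

We regard the placement coins as part of $G$. Observers and their neighbours are called *watched*. The data $y$ consist of the times at which watched nodes are informed, and the delays of the edges at observers. These determine everything the observers record. In Secs. S3–S5 we also append to $y$ the source, and the delays between nodes at distance less than $r_0$ from it.

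**The floor.** Call a long-range arrival a *seed*. Let
$$\ell(t)=e^{(1-\eta)\lambda\min(t,T)}\,\mathbf 1\{t\ge t_0\}.$$
From now on, seeds arrive at uniform nodes at total rate $R_t=\max(\kappa|S_t|,\ell(t))$. By (E3), this changes the process with probability at most $o_{t_0}(1)+o(1)$. We also allow *injections*: an injection $(x,t)$ informs $x$ at time $t$. The source is one.

We drive all systems by one Poisson process on $V\times\mathbb R_+^2$, keeping the points below height $R_t/N$. This coupling is monotone in the edges and the injections.

The points below $\ell(t)/N$ with $t\le T$ are common to all systems. We store them in $n=N^{10}$ i.i.d. *slots* $z_j=(\xi_j,\tau_j)$. The node $\xi_j$ is uniform. The time $\tau_j$ has density $\ell/n$ on $[t_0,T]$, and is otherwise $\infty$. Passing between slots and Poisson points, or emptying $O(N)$ prescribed slots, costs $O(N^{-5})$ in total variation. We ignore these errors. Given $(G,y)$, the slots are exchangeable.

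For $u\in[t_0,T]$, let $F_u$ be the law of $u$ plus a delay, with values above $T$ sent to $\infty$. Put $\pi_u=\ell(u)/(C_0n)$. For a large constant $C_0$ there is a function $g_u$, with values in $[0,1]$, such that reweighting a slot by $g_u(\tau_j)/\pi_u$ gives its time the law $F_u$.

**Lines.** Give each seed a parent, chosen uniformly among the nodes already informed, if there are any. The *line* of a node is its chain of informers. Ties are resolved in favour of injections.

W.o.p. all lines have length at most $\log^6N$. Indeed, contacts alone inform everyone by time $\log^2N$. By (E2), a line then has at most $\log^3N$ consecutive edges. It has at most $\log^2N$ seeds, since passing to a seed's parent halves the rank in the infection order with probability bounded below.

*Lines persist when edges or injections that they avoid are deleted.* To see this, let $S'\subseteq S$ be the informed set after deletion. A seed is lost with conditional probability $1-R'/R\le|S\setminus S'|/|S|$. We can therefore draw its uniform parent so that lost seeds have parents in $S\setminus S'$. In the smaller system, keep the parent if it lies in $S'$ and redraw it otherwise. By induction on time, a line avoiding the deleted objects is unchanged.

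**Cavities.** Fix a node $v$ and a radius $r\le\delta T+1$. Let $U=B(v,r-1)$. Obtain $G^\circ$ from $G$ by deleting all edges that meet $U$, and place no observers in $U$.

Call $v$ *regular* if the deleted edges form a tree, $B(v,r)$ has no watched node, and, unless $v$ is chosen as the source, $B(v,r)$ misses $B(s^*,r_0)$. Since the placement rule is monotone, $G$ and $G^\circ$ then have the same observers.

The *exits* $x=(x_1,\dots,x_m)$ are the nodes at distance $r$, listed in random order. Let $\mathcal T$ be the tree with the identities of the exits erased. Given $(\mathcal T,G^\circ)$, the exits are uniform distinct nodes outside $U$. If $v$ receives an injection, the delays $\sigma$ inside $U$ give each node of $U$ a *tree time*. The tree time $u_i$ of the parent of $x_i$ is the *launch time* of that exit.

The *cavity system* with launch times $u_i\ge t_0$ runs on $G^\circ$, with $x_1,\dots,x_m$ i.i.d. uniform on $V$. Each exit with $u_i\le T$ occupies one of the last slots, with node $x_i$ and time law $F_{u_i}$. The other exits do nothing.

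*Lemma 1 (Cavity Approximation).*

(a) Let $v$ be uniform and independent of $G$ and the injections. Except with probability $O(KN^{-1+C\delta})$, $v$ is regular and no watched line meets $U$. In that case $y$ is the same on $G$, on $G^\circ$ and on every graph between them.

(b) Let $v$ be uniform and receive an injection, or let $v=s^*$. On the event that all $u_i\ge t_0$, the system can be replaced by the cavity system, with injections in $U$ at the tree times. The total variation error for $(\mathcal T,G^\circ,\sigma,x,y,z_1,\dots,z_{\lfloor n/2\rfloor})$ is $O(KN^{-1+\eta+C\delta})$.

(c) In a cavity system, consider the law of $G^\circ$, $y$, the first half of the slots and some of the exits. Removing an unrevealed exit $i$ with $u_i\le T$ changes this law by $H^2\lesssim1/\ell(u_i)$. Removing injections in $U$ made no earlier than $\tau\ge t_0$ changes it by $H^2\lesssim|U|^2\big(1/\ell(\tau)+\log^2N/\ell(T)\big)$.

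*Proof.* (a) The watched lines contain $KN^{o(1)}$ nodes in expectation, and w.o.p. all balls of radius $r$ have at most $N^{C\delta}$ nodes. The ball meets $B(s^*,r_0)$, or its exploration finds a cycle, with probability $O(N^{-1+C\delta})$. Persistence and monotonicity give the last assertion.

(b) Add the injections at $U$ and at the exits that the tree delays imply. This changes no arrival time. Now delete the edges meeting $U$, and the exit injections after time $T$. The data change only if a watched line uses a deleted object.

A line that does not start at one of the ball's injections persists when those injections are removed, so (a) covers it.

Any other line starts at an exit, or continues from $U$ by a seed. Let $(x',t)$ be the node and time of that exit or seed. Such events have intensity at most $N^{C\delta-1}$ per node. For exits, this holds because each edge is present with probability $c/N$ and $f$ is bounded. For seeds, it holds because the floor itself keeps $R_t/|S_t|\le N^{o(1)}$ w.o.p.

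Sum over the possible edges, and use the compensation formula for seeds. The probability of a bad line of this kind is at most $N^{C\delta}\int_0^{\log^2N}P_t\,dt$. Here $P_t$ is the probability that an extra injection at time $t$, at a uniform node, starts a watched line, and that this line meets $U$ or $t>T$.

If the line meets $U$, remove the ball's injections and apply (a) again. For $t>T$, real seeds arrive at rate at least $\ell(T)=N^{1-\eta}$, and only $KN^{o(1)}$ of them lie on watched lines in expectation. Compensation then gives $\int_T^\infty P_t\,dt\le KN^{-1+\eta+o(1)}$. Finally, making the exits i.i.d. costs $O(N^{-1+C\delta})$.

(c) Apply (H2) to the unrevealed seeds, whose total rate is at least $\ell(t)/2$. An unrevealed exit adds at most $\|f\|_\infty/(1-q)$ to this rate during $[u_i,T]$. The nodes of $U$ are isolated and unwatched. Their injections therefore only alter the rate, by at most $\kappa|U|$, from time $\tau$ until they are informed anyway. ∎

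## S4. The exits of a cavity

In this section and the next, $cq>1$ and $K\le N^{1-\rho-\varepsilon}$, with $\varepsilon<1-\rho$. Put $\beta=(1+\eta)\alpha\lambda$, so that $c\phi(\beta)^p<1$, and
$$a(u)=N^{-\eta}e^{-p\beta u},\qquad h(u)=e^{-(1-2\eta)\lambda u},\qquad\psi(x)=x^p-1-p(x-1).$$
For $x\ge0$ we have $\psi(x)\asymp\omega(x-1)$, where $\omega(x)=\min(x^2,|x|^p)$. Define the compact convex set of nearly flat functions on $V$,
$$\mathcal C_u=\{L\ge0:\ \text{some }L'\ge0\text{ has }\langle\psi(L')\rangle\le a(u)\text{ and }H^2(L,L')\le h(u)\}.$$

Let $\mathcal F_j=(G,y,z_1,\dots,z_j)$, and define $\mathcal F_j^\circ$ likewise with $G^\circ$. The posterior profile of a transmission launched at time $u$ is
$$L_j^u(x)=\frac N{\pi_u}\mathbf E\big[g_u(\tau_{j+1})\mathbf 1\{\xi_{j+1}=x\}\mid\mathcal F_j\big].$$
Let $\Gamma(j,t)$ be the event that $L_j^u\in\mathcal C_u$ for all $u\in[t,T]$.

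The next lemma transfers this property to the exits of a cavity. Its error bound does not involve $\mathbf P(\Gamma^c)$, which would be too large for the induction.

*Lemma 2 (Flatness of the Exits).* Let $j^*\le n/4$ and $\Gamma=\Gamma(j^*,t)$. Let $J$ be an interval of at most $n/100$ indices ending at $j^*-2$. Fix $\mathcal T$, launch times $u_i\ge t$, and numbers $s_i\ge1$. Let $P$ be the law of the cavity system, with any fixed injections in $U$.

For each $j\in J$ there are an event $B_j$, determined by $(\mathcal F_j^\circ,x)$, and functions $D_i\ge0$ on $V$, determined by $(\mathcal F_j^\circ,x_1,\dots,x_{i-1})$, with the following properties. Sums run over exits with $u_i\le T$, and $D_i=1$ for the others.

(i) $\langle D_i\rangle=1$ and $\langle\psi(D_i)\rangle\lesssim a(u_i)$.

(ii) As laws of $(\mathcal F_j^\circ,x)$, $P$ and $\Pi_j=P(d\mathcal F_j^\circ)\prod_i(D_i(x_i)/N)$ satisfy
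$$\frac1{|J|}\sum_{j\in J}H^2(P,\Pi_j;B_j^c)\lesssim\sum_i\Big(h(u_i)+\frac{n\,s_i}{|J|\,\ell(u_i)}+e^{-s_i}\Big).$$

(iii) In the system on $G$, evaluate $B_j$ at a cavity with tree $\mathcal T$, centred at $s^*$, at $\xi_{j^*}$, or at an independent node. Given $G$, $y$, $z_{j^*}$ and the cavity, $\mathbf P(\Gamma\cap B_j)\le\sum_ie^{-s_i}$.

*Proof.* Fix $i$ and write $u=u_i$. Let $\mathcal H_l=(\mathcal F_l^\circ,x_1,\dots,x_{i-1})$. Let $P^-$ be the law in which exit $i$ is replaced by an ordinary slot, and put
$$\nu_l(x)=\frac N{\pi_u}\mathbf E^-\big[g_u(\tau_{l+1})\mathbf 1\{\xi_{l+1}=x\}\mid\mathcal H_l\big].$$
By exchangeability of slots, $x_i$ has density $\nu_l/\langle\nu_l\rangle$ given $\mathcal H_l$ under $P$. Let $d_l=\min_{L\in\mathcal C_u}H^2(\nu_l,L)$.

There is an $\mathcal H_l$-measurable test $\theta_l:V\to[-\frac16,\frac16]$ with
$$\langle\nu_l(\theta_l-3\theta_l^2)\rangle-\max_{L\in\mathcal C_u}\langle L(\theta_l+\theta_l^2)\rangle\ge d_l/12. \tag{3}$$
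For a single $L$, the test $(\nu_l-L)/(6(\nu_l+L))$ achieves this. The expression is concave in the test and linear in $L$, so the minimax theorem gives (3).

Put $X_l=g_u(\tau_{l+1})\theta_l(\xi_{l+1})$. With sums over $l\in J$, $l<j$, define
$$A_j=\sum\Big[X_l-X_l^2-\pi_u\max_{L\in\mathcal C_u}\langle L(\theta_l+\theta_l^2)\rangle\Big],$$
$$E_j=\sum\Big[\pi_u\langle\nu_l(\theta_l-3\theta_l^2)\rangle-X_l+X_l^2\Big].$$
By (3),
$$A_j+E_j\ge\frac{\pi_u}{12}\sum d_l. \tag{4}$$
Let $B_j$ be the event that $A_j>s_i$ for some $i$.

For (iii), let $X_l'$ be the same test evaluated at slot $l+1+2|J|$, which lies beyond $j^*$. Swapping the two slots shows that $X_l-X_l'$ is symmetric, given the conditioning in (iii), the first $l$ slots and the earlier partner slots. Since $\cosh x\le e^{x^2/2}$,
$$\mathbf E\exp\sum(X_l-X_l^2-X_l'-X_l'^2)\le1.$$
Apply Jensen's inequality given $\mathcal F_{j^*}$ and the cavity. The conditional mean of $X_l'+X_l'^2$ is at most $\pi_u\langle L_{j^*}^u(\theta_l+\theta_l^2)\rangle$. On $\Gamma$ the resulting exponent is at least $A_j$, and Markov's inequality proves (iii).

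Next, $e^{-x+x^2}\le1-x+3x^2$ for $|x|\le1/6$, so $e^{E_j}$ is a supermartingale under $P^-$. With Lemma 1(c), this gives
$$P(E_j>s_i)\lesssim e^{-s_i}+1/\ell(u_i). \tag{5}$$

Take a point of $\mathcal C_u$ nearest to $\nu_j$, let $L'$ be its witness in the definition of $\mathcal C_u$, and set $D_i=L'/\langle L'\rangle$. Since $\langle L'\rangle=1+O(\sqrt{a(u)})$, property (i) holds, and
$$H^2(\nu_j/\langle\nu_j\rangle,D_i)\lesssim\min(d_j,1)+h(u).$$

Now reveal the exits in order, and stop at the first $i$ with $A_j>s_i$ or $E_j>s_i$. From that exit on, reset $D_i=1$, and let $\tilde P$ be $P$ with these exits redrawn uniformly. Off $B_j$, the laws $P$ and $\tilde P$ differ only if the stop is caused by $E_j$, which (5) controls.

Finally compare $\tilde P$ with $\Pi_j$ by (H1). For each $i$, (4) shows that the sum of $\min(d_j,1)$, over those $j$ with $A_j,E_j\le s_i$, is at most $24s_i/\pi_u+1$. This proves (ii). ∎

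## S5. Seeds cannot be located

*Lemma 3 (Flatness at All Times).* For large $N$ there is $j\in[n/5,n/4]$ with $\mathbf P(\Gamma(j,t_0))\ge1-o_{t_0}(1)$, where the bound does not depend on $r_0$.

*Proof.* For a seed at time $\tau\in[t_0,T]$ we use the radius $r=\lceil\delta\tau\rceil$, and put $M=(c+2)^{2r}=e^{O(\delta\tau)}$. By (E1) and (E2), there is $\eta_1>0$ such that, except with probability $O(e^{-2\lambda\tau})$,
$$|B(v,r)|\le M\quad\text{and all launch times exceed }(1+\eta_1)\tau. \tag{6}$$
Let $t_k=(1+\eta_1)^kt_0$. Below, $b>0$ denotes small constants independent of $t_0$ and $r_0$.

Fix $k$ with $t_k\le T$, and $j^*\in[n/5,n/4]$. Put $\Gamma=\Gamma(j^*,t_{k+1})$, and let $J$ end at $j^*-2$ with $|J|=\lfloor n/(100(k+2)^2)\rfloor$. We will find $j\in J$ with
$$\mathbf P(\Gamma(j,t_k)^c)\le2\,\mathbf P(\Gamma^c)+Ce^{-bt_k}. \tag{7}$$
This suffices. Start with $j^*=\lfloor n/4\rfloor$ at the first level above $T$, where $\Gamma$ always holds, and iterate downwards. The index stays above $n/5$, and the final failure probability is at most $C\sum_k2^ke^{-bt_k}$.

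Fix $\tau\in[t_k,T]$. We compare three laws.

- $R_j^\tau$ is the law of $(\mathcal F_j,v)$ with $v=\xi_{j^*}$, given $\tau_{j^*}=\tau$.
- $Q_j$ is the law of $\mathcal F_j$ with an independent uniform $v$.
- $Q_j^\circ$ is the law of $(\mathcal T,\mathcal F_j^\circ,x)$ when the system runs on $G^\circ$ with no injection from the cavity, and $x$ is i.i.d. uniform and independent.

Let $\mathcal A$ be the event that $v$ is regular and $|B(v,r)|\le M$. On $\mathcal A$, after ordering the exits, all three are measures on the same space. Put
$$\Delta=N^{-\rho-3\varepsilon/4},\qquad e(\tau)=h(\tau)e^{-bt}\big|_{t=\tau}+\Delta=h(\tau)e^{-b\tau}+\Delta.$$
For small $\delta$, all errors in Lemma 1, and all terms $(M\tau)^{C}/\ell(\tau)$, are $O(e(\tau))$.

*Step 1: the law of the exits.* Apply Lemma 1(b), and remove the injections in $U$ by Lemma 1(c). Round the launch times up to multiples of $e^{-3\lambda\tau}$, identifying all values above $T$. As $f$ has bounded variation, this costs $O(Me^{-3\lambda\tau})$.

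Apply Lemma 2 to every rounded vector allowed by (6), with
$$s_i=3\lambda\tau+\sum_{l:\,u_l\le T}(u_l+4\lambda\tau).$$
The sum of $\sum_ie^{-s_i}$ over all these vectors is $O(e^{-2\lambda\tau})$. Let $B_j$ now be the union of the corresponding events. It does not depend on $\sigma$. Extending the laws to include $\Gamma$, Lemma 2(iii) gives
$$R_j^\tau(\Gamma\cap B_j)+Q_j(\Gamma\cap B_j)\lesssim e^{-2\lambda\tau}. \tag{8}$$

Set $\bar L=\mathbf E_\sigma\prod_iD_i(x_i)$, taking $D_i=1$ when (6) fails. The expected number of exits is at most $c^r$, so
$$\mathbf E\sum_ih(u_i)\lesssim h(\tau)\big(c\phi((1-2\eta)\lambda)\big)^r.$$
Also $\mathbf Es_i\lesssim M\tau$ and $n/|J|\lesssim\tau^2$. By Lemma 1(c), we may replace the marginal $P(d\mathcal F_j^\circ)$ in $\Pi_j$ by that of $Q_j^\circ$. Convexity now gives
$$\frac1{|J|}\sum_{j\in J}H^2(R_j^\tau,\bar LQ_j^\circ;\mathcal A\setminus B_j)\lesssim e(\tau). \tag{9}$$

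*Step 2: averaging over the delays.* Put $U_i=D_i(x_i)-1$. Under $Q_j^\circ$, the terms $\mathbf E_\sigma U_i$ are martingale differences. The function $\omega^{1/p}$ is comparable to a convex function, and $\omega(\sqrt{\cdot})$ is subadditive. The Burkholder–Davis–Gundy inequality for convex functions of moderate growth, followed by Jensen's and Minkowski's inequalities, therefore gives
$$\mathbf E\,\omega\Big(\sum_i\mathbf E_\sigma U_i\Big)\lesssim\mathbf E\sum_i\omega(\mathbf E_\sigma U_i)\lesssim\mathbf E\sum_i\big(\mathbf E_\sigma a(u_i)^{1/p}\big)^p\lesssim a(\tau)\big(c\phi(\beta)^p\big)^r.$$
This is where equation (1) enters.

The remainder is $\prod_i(1+U_i)-1-\sum_iU_i=\sum_iU_i\big(\prod_{l<i}(1+U_l)-1\big)$. Each $U_i$ has conditional $L^p$ norm $O(\sqrt{a(\tau)})$, so the remainder has $L^p$ norm $O(M^2a(\tau))$. Since $p>1$,
$$\mathbf E_{Q_j^\circ}\psi(\bar L)\lesssim a(\tau)e^{-b\tau}. \tag{10}$$

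*Step 3: restoring the ball.* Let $Z$ be the density of the absolutely continuous part of $Q_j$ with respect to $Q_j^\circ$ on $\mathcal A$. By Lemma 1(a), $\mathbf E_{Q_j^\circ}[|Z-1|;\mathcal A]$ and the singular mass are $O(\Delta)$. We need $Z$ to be bounded below under $\bar LQ_j^\circ$ as well.

For a set $I$ of exits, let $Z_I$ be the corresponding density when $x$ is i.i.d. and the system runs on the graph without the edges to those exits, with the observers of $G^\circ$. It does not depend on $(x_i)_{i\in I}$. By Lemma 1(a), $Q_j^\circ(Z_I<\frac12)\lesssim KN^{-1+C\delta}$. Since the omitted edges may all be spurious,
$$Z\ge(1-q)^{|I|}Z_I\quad\text{on }\mathcal A.$$

Under $\prod_iD_i(x_i)\,Q_j^\circ$, let $I=\{i:D_i(x_i)>1+1/M\}$. Given the earlier exits, $i\in I$ has probability $O(M^2a(\tau))$. So for a constant $m_0$ depending only on $\rho$, the event $|I|>m_0$ has probability at most $(CM^3a(\tau))^{m_0}\lesssim e^{-2\lambda\tau}$.

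For fixed $I_0$, the event $\{I=I_0,\ Z_{I_0}<\frac12\}$ has probability at most $3\,Q_j^\circ(Z_{I_0}<\frac12)$. Indeed, bound the factors outside $I_0$ by $1+1/M$, and then integrate out the exits in $I_0$ from last to first. Sum over $|I_0|\le m_0$. With $c_1=(1-q)^{m_0}/2$, we get
$$(\bar LQ_j^\circ)(\mathcal A,\ Z<c_1)\lesssim e(\tau). \tag{11}$$

Define $\Lambda^\tau=\bar L/Z$ on $(\mathcal A\setminus B_j)\cap\{Z\ge c_1\}$, off the support of the singular part, and $\Lambda^\tau=1$ elsewhere. For $Z\ge c_1$ we have $Z\psi(\bar L/Z)\lesssim\psi(\bar L)+|Z-1|$. By (10),
$$\mathbf E_{Q_j}\psi(\Lambda^\tau)\lesssim a(\tau)e^{-b\tau}+\Delta. \tag{12}$$

*Step 4: discarding $B_j$.* Let $Y_j$ be the event $\mathbf P(\Gamma\mid\mathcal F_j)\ge\frac12$. Let $e_j(\tau)$ be the $R_j^\tau$-probability that $Y_j$ holds but $\mathbf P(\Gamma\mid\mathcal F_j,z_{j^*})<\frac14$. By (8),
$$R_j^\tau(Y_j\cap B_j)+Q_j(Y_j\cap B_j)\lesssim e_j(\tau)+e^{-2\lambda\tau}.$$

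The event $\Gamma$ is symmetric in the first $j^*$ slots, so $z_{j^*}$ may be replaced by $z_{j+1}$ in the definition of $e_j$. The squared increments of the martingale $\mathbf P(\Gamma\mid\mathcal F_j)$ have total expectation at most $1$. Hence
$$\sum_{j\in J}\int\ell(\tau)e_j(\tau)\,d\tau\le16n. \tag{13}$$
Combining the bound on $Y_j\cap B_j$ with (9) and (11),
$$\frac1{|J|}\sum_{j\in J}H^2(R_j^\tau,\Lambda^\tau Q_j;Y_j)\lesssim e(\tau)+\frac1{|J|}\sum_{j\in J}e_j(\tau). \tag{14}$$
By convexity, (12) and (14) remain true when $\Lambda^\tau$ is averaged over the ordering of the exits.

*Step 5: all launch times at once.* Give $\tau$ the Lebesgue measure on $[t_k,T]$ and a unit atom at $\infty$. At the atom set $\Lambda^\infty=1$, for which the error is negligible. Disintegrate the measures $R_j^\tau\,d\tau$ and $\Lambda^\tau Q_j\,d\tau$ with respect to the law of $\mathcal F_j$. Let $\mathsf D(d\tau)$ be the time marginal of their squared Hellinger difference, and put
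$$\Xi_j=\int_{t_k}^T\frac{\langle\psi(\Lambda^\tau)\rangle}{a(\tau)}\,d\tau+\int\frac{\mathsf D(d\tau)}{\max(h(\tau),N^{-\rho-\varepsilon/2})}.$$
By (12)–(14), some $j\in J$ has $\mathbf E[\Xi_j;Y_j]\lesssim e^{-bt_k}$.

We have $L_j^uQ_j=\int R_j^\tau\,F_u(d\tau)$. Put $L'=\int\Lambda^\tau F_u(d\tau)$. Since $f$ is bounded and $a,h$ decrease, convexity gives, for all $u\in[t_k,T]$ simultaneously,
$$\langle\psi(L')\rangle\lesssim\Xi_j\,a(u),\qquad H^2(L_j^u,L')\lesssim\Xi_j\max(h(u),N^{-\rho-\varepsilon/2}).$$
Suppose $\Xi_j$ is below a small constant. If the maximum equals $h(u)$, then $L_j^u\in\mathcal C_u$.

Otherwise we use a pointwise bound. Let $m^*$ be the largest number of finite-time slots at one node, so that $\mathbf Em^*\lesssim\log N$. By exchangeability,
$$L_j^u\lesssim1+N\,\mathbf E[m^*\mid\mathcal F_j]/\ell(u).$$
Except with probability $N^{-\eta/2}$, it follows that $L_j^u\le A_u:=CN^{1+\eta}/\ell(u)$ for all $u$.

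For $0\le x\le A$, $x'\ge0$ and $A\ge1$, we have $\psi(x)\lesssim\psi(x')+A^\rho(\sqrt x-\sqrt{x'})^2$. This is checked separately for $x\le8$, and for $x>8$ according to whether $x'\ge x/4$. Moreover $A_u^\rho N^{-\rho-\varepsilon/2}\lesssim N^{4\eta-\varepsilon/2}a(u)$. So $\langle\psi(L_j^u)\rangle\le a(u)$, and again $L_j^u\in\mathcal C_u$.

Finally $\mathbf P(Y_j^c)\le2\,\mathbf P(\Gamma^c)$. Markov's inequality for $\Xi_j$ proves (7). ∎

## S6. Proof of Proposition 2

Fix $\epsilon'>0$, and consider the cavity of radius $r_0$ around the source.

For (i), choose $t_0$ so that the floor alters the process, and the event of Lemma 3 fails, each with probability at most $\epsilon'$. We have
$$\mathbf E\sum_ih(u_i)\lesssim\big(c\phi((1-2\eta)\lambda)\big)^{r_0}.$$
So we can choose $r_0$ to make both this expectation and $\mathbf P(\min_iu_i<t_0)$ at most $\epsilon'$.

The delays $\sigma$ were appended to $y$, so Lemma 2(iii) applies to the true launch times. Use Lemma 1(b) and Lemma 2, with $j^*$ from Lemma 3, $|J|=\lfloor n/100\rfloor$ and $s_i=1+\lambda u_i$. The bounds in Lemma 2(ii) and (iii) are both $O(\sum_ih(u_i))$. Thus $B_j$ has probability $O(\epsilon')$. Since $a(u_i)\le N^{-\eta}$, each $D_i$ tends to $1$ in $L^1$.

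Now drop the appended items from $y$. Up to total variation $O(\sqrt{\epsilon'})+o(1)$, the triple $(G,s^*,y)$ has the following *decoupled law*. The data come from the cavity system on $G^\circ$, while $G$ is rebuilt by attaching $\mathcal T$ to fresh uniform exits.

It remains to show that any list of size $o(N)$ misses $s^*$ w.h.p. under the decoupled law. Finitely many unlabelled shapes of $\mathcal T$ carry probability $1-\epsilon'$, each with a positive limiting probability. Fix one of them.

Isolated unwatched nodes are interchangeable, and w.h.p. there are $\Theta(N)$ of them. We may therefore move the injections in $U$ to uniformly chosen such nodes, without changing the law of $y$ given $G^\circ$. The injections now follow a rule that depends only on the fixed shape.

Consider a reference experiment that applies this rule on $G$ itself, and then picks an independent uniform node $v$. There the list contains $v$ with probability $o(1)$. This remains true after conditioning on the cavity at $v$ having the fixed shape. By Lemma 1(a), the conditioned experiment is within $o(1)$ of the decoupled law given that shape, with $v$ in the role of $s^*$. Letting $\epsilon'\to0$ proves (i) for $cq>1$.

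For (ii), consider the event that every launch time is infinite. Its limiting probability tends to $1-\zeta$ as $r_0\to\infty$. On this event the exits do nothing, so Lemma 1(b) alone gives the decoupled law. The preceding argument bounds the probability of success by $\zeta+o(1)$. For $cq\le1$ we have $\rho=\zeta=0$, and (i) is the same statement. ∎
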